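# Thresholds for Traveling Waves in the Statistical Field Theory of Spiking Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

In the field theory of Gosselin, Lotz and Wambst, a background field is predicted to sustain stable traveling waves among quadratic integrate-and-fire neurons. The prediction rests on an expansion in derivatives. We study the leading-order equations without this expansion, for one excitatory population under a static nonnegative current. Without noise, every bounded solution defined for all times is static if the plasticity function has growth exponent at most 2, whatever the connectivity and the delays. The exponent 2 is optimal. Above it, suitable isotropic kernels carry periodic waves, and for a vanishing background field we construct Lyapunov stable waves of finite amplitude. For general firing functions and fixed synapses, a time-periodic oscillation requires a firing exponent of at least $(\sqrt5-1)/2$, and every exponent above 1 allows one. The integrate-and-fire exponent is $1/2$.

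## 1 Introduction

A collective description of spiking neurons should tell us which properties of cells and synapses allow activity to propagate. A local approximation cannot settle this question alone, since it may have solutions that the original equations lack.

In neural field models, waves are usually found by linearizing around a uniform state [3]. For one population with a constant delay, wave trains cannot be the first instability [4]. Excitatory networks do oscillate when synaptic depression is combined with a steep firing function [5].

The field theory of Gosselin, Lotz and Wambst [1] proposes another mechanism. Frequencies interact through their ratios and through a background field, which reacts to their variations. Expanding in derivatives, the authors obtain a nonlinear wave equation and argue that the background field stabilizes its traveling waves. This equation and its interpretation are retained in the recent synthesis [2]. We know of no rigorous existence or nonexistence theorem for the coupled equations from which it is derived.

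The present paper determines how much amplification these equations need in order to oscillate. We consider one excitatory population under a static nonnegative current, without noise unless stated otherwise. Two exponents matter: the exponent $\gamma$ of the firing function $F$, and the exponent $w$ of the plasticity function $W$.

For the neuron of [1], we prove that every bounded solution is static when $w\le2$. With noise, the same holds when $w\le1$. The waves of [1] are obtained under the condition $W'(1)<W(1)$, and no small wave exists in that regime.

We then show that the exponent 2 cannot be raised. Whenever $W'(1)>2W(1)$, some isotropic kernel carries periodic waves. For every $w>2$, we also build a network without background field whose waves are stable under all uniformly small perturbations, in any dimension.

Finally, we ask whether another neuron could restore the predicted mechanism. For fixed synapses, periodic oscillations require $\gamma\ge0.618\ldots$ and are possible for every $\gamma>1$. For $W(r)=r^w$ we find the exact threshold when $w=1$ or $w\ge2$, and bound it for the other values.

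Several of our tools are classical. The first proof is a contraction in a logarithmic metric [6], related to small-gain arguments [7] and to delay-independent stability of positive systems [8]. The bound $0.618\ldots$ uses a ratio of means of Muckenhoupt's type [9], and the small waves use the method of Crandall and Rabinowitz [10]. Square waves under delayed negative feedback are studied in [11, 12], and fronts of monotone bistable recursions in [13]. Our passage from a bounded orbit to a front adapts an argument of [14].

Section 2 states the equations. Section 3 proves the absence of waves, and section 4 gives waves above the threshold. Section 5 treats general firing functions, and section 6 concludes. The longer proofs are in the appendices.

## 2 Frequencies and background field

### 2.1 Equations

Time is denoted by $\theta$, and a dot is a time derivative. Positions $Z$ range over a measurable space, finite or infinite. The connectivity is a finite nonnegative measure $T(Z,dZ_1)$, and $\tau(Z,Z_1)\ge0$ is the delay. An index 1 denotes evaluation at $(\theta-\tau(Z,Z_1),Z_1)$.

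The frequency equation of [1, section 6.1] is, at leading order:

$$
\omega=F\big(J(Z)+I\big),\qquad I=\int T(Z,dZ_1)\,\frac{\omega_1}{\omega}\,W\!\left(\frac{\omega}{\omega_1}\right)\big(g(Z_1)+X(Z_1)\psi_1\big).\tag{1}
$$

Here $g\ge0$ is the free propagator at coinciding times, $X=|\Psi_0|^2$, and $\psi=\Psi/\Psi_0$ is the normalized background field. As in [1, section 5.1 and appendix 6.2.6], the conjugate field stays equal to $\Psi_0^\dagger$, so that $|\Psi|^2=X\psi$.

The first-order condition for the background field [1, appendix 3.4.1] can be written:

$$
q=\frac{\psi}{\omega}-\frac{\sigma^2}{2}\dot\psi,\qquad \dot q=\mu(Z)(1-\psi).\tag{2}
$$

The parameter $\sigma$ is the noise, and $\mu=U''(X_0)>0$ is the stiffness of the potential. For $\sigma=0$ we have $\psi=\omega q$ and $\dot q=\mu(1-\omega q)$, a depletion law similar to the one in [5].

The integrate-and-fire neuron of [1] has the firing function:

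$$
F(x)=\frac{\sqrt x}{\arctan(\alpha\sqrt x)},\qquad \alpha>0.\tag{3}
$$

### 2.2 Assumptions

All data are measurable and independent of time, and $g,X$ are bounded. A *solution* is defined for all $\theta\in\mathbb R$, measurable, and continuous in $\theta$, with the derivatives in (2) continuous. It is *bounded* if $\psi$ and $q$ are bounded and $\omega$ lies between two positive constants. It is *static* if it does not depend on $\theta$.

A positive function $f$ has *exponent at most* $\gamma$ if $f$ is nondecreasing and $f(x)/x^\gamma$ is nonincreasing. If $F$ has this property and $J\ge0$, then:

$$
\frac{F(J+I)}{F(J+I')}\le\left(\frac{I}{I'}\right)^{\gamma}\qquad\text{for }I\ge I'>0.\tag{4}
$$

For the function (3), with $y=\alpha\sqrt x$:

$$
\frac{xF'(x)}{F(x)}=\frac12\left(1-\frac{y}{(1+y^2)\arctan y}\right).\tag{5}
$$

This quantity lies in $(0,1/2)$. It tends to 0 as $x\to0$ and to $1/2$ as $x\to\infty$. On each bounded interval of currents, (3) thus has exponent strictly less than $1/2$.

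## 3 Absence of waves below the threshold

### 3.1 Bounds on the background field

**Lemma 1.** *For a bounded solution, fix $Z$ and let $m=\inf_\theta\omega$ and $M=\sup_\theta\omega$. Then, for any $\sigma\ge0$:*

$$
1/M\le q\le1/m,\qquad m/M\le\psi\le M/m.
$$

*Proof.* Maximize $q(\theta)-\delta\sqrt{1+\theta^2}$ and let $\delta\to0$. This gives a sequence of times along which $q\to\sup q$ and $\dot q\to0$, so that $\psi\to1$. If $\sigma>0$, we also have $\limsup\ddot q\le0$, that is, $\liminf\dot\psi\ge0$. The first equation in (2) then yields $\sup q\le1/m$. The lower bound is symmetric.

For $\sigma=0$, the bounds on $\psi$ follow from $\psi=\omega q$. For $\sigma>0$, take a sequence along which $\psi$ tends to its supremum or infimum and $\dot\psi\to0$, and use $\psi=\omega(q+\sigma^2\dot\psi/2)$. ∎

### 3.2 Bounded solutions are static

**Theorem 1.** *Let $J\ge0$, and let $F$ and $W$ have exponents at most $\gamma$ and $w$. Every bounded solution of (1)–(2) is static in each of the following cases:*

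1. *$\sigma=0$ and $2\gamma\max(1,w-1)<1$;*
2. *$\sigma\ge0$ and $2\gamma\max(1,w)<1$.*

*For the neuron (3), the conclusion holds if $\sigma=0$ and $w\le2$, or if $\sigma\ge0$ and $w\le1$.*

*Proof.* We may assume $w\ge2$ in the first case and $w\ge1$ in the second. Let $R=\sup_Z M(Z)/m(Z)$, and suppose $R>1$. The function $V(r)=W(r)/r^w$ is nonincreasing, and the integrand of (1) equals:

$$
V(\omega/\omega_1)\;\omega^{w-1}\;E_1,\qquad E=\omega^{1-w}(g+X\psi).
$$

At a fixed position, $E$ varies in time by a factor of at most $R^n$, where $n$ is as follows. In the first case, $E=\omega^{2-w}(g/\omega+Xq)$, and Lemma 1 gives $n=w-1$. In the second, the bound on $\psi$ gives $n=w+1$.

Fix $Z$ and two times, using primes for the second, with $S=\omega/\omega'>1$. The ratios $r=\omega/\omega_1$ and $r'=\omega'/\omega_1'$ satisfy $r'/r\le R/S$. Since $V$ is nonincreasing and $W$ is nondecreasing:

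$$
V(r)\le V(r')\max(1,r'/r)^w\le V(r')(R/S)^w.
$$

Integration gives:

$$
I\le (R/S)^wS^{w-1}R^n\,I'=\frac{R^{w+n}}{S}\,I'.
$$

As $S>1$, we have $I>I'$, and hence $I'>0$. By (4), $S^{1+\gamma}\le R^{\gamma(w+n)}$. Letting $S$ tend to $R$, we find $\gamma(w+n-1)\ge1$, contrary to the hypothesis. Thus $R=1$, and Lemma 1 gives $\psi=1$.

For the neuron (3), a bounded solution involves only a bounded interval of currents. On this interval, (5) provides an exponent $\gamma<1/2$. ∎

### 3.3 Some implications

The theorem excludes periodic waves, moving fronts, moving pulses and uniform oscillations, whether stable or not. It requires neither symmetry nor weak coupling. It also covers the correction of [1, section 5.2], which only shifts $\mu$, provided $\mu$ stays positive.

The proof uses the hypothesis on $W$ only on an interval containing the ratios $\omega/\omega_1$. Consider the neuron (3) with $J\ge0$ and $\sigma=0$, and a nondecreasing $C^1$ function $W$ with $W'(1)<2W(1)$. Every bounded solution whose frequency is uniformly close enough to a constant is then static. This includes the regime $\hat f_3>0$ of [1, section 8.3], which means $W'(1)<W(1)$.

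## 4 Traveling waves above the threshold

We now set $\sigma=0$ and consider *homogeneous networks*. Positions range over $\mathbb R^d$, the delay is $|Z-Z_1|/c$, and $T=K(Z-Z_1)\,dZ_1$. The kernel $K\ge0$ is smooth, radial and compactly supported. The parameters $J,g,X,\mu$ are constant, with $g+X>0$.

### 4.1 Linear approximation

Fix $I_0>0$ and normalize the kernel by $W(1)(g+X)\int K=I_0$. Then $\omega_0=F(J+I_0)$ and $\psi=1$ form a static solution. Assume that $F$ and $W$ are $C^1$ near $J+I_0$ and $1$, and that $F'(J+I_0)>0$. Define:

$$
\gamma_0=\frac{I_0F'(J+I_0)}{\omega_0},\qquad p=1-\frac{W'(1)}{W(1)},\qquad \beta=\frac{X}{g+X}.
$$

For a mode $e^{i(\nu\theta-k\cdot Z)}$, equation (2) gives $\delta\psi=\frac{i\nu}{i\nu+\mu\omega_0}\,\delta\omega/\omega_0$. The linearization of (1) is then:

$$
\frac1{\gamma_0}+p=G(\nu)\hat K(\nu,k),\qquad G(\nu)=p+\frac{i\nu\beta}{i\nu+\mu\omega_0}.\tag{6}
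$$

Here $\hat K$ is the average of $e^{-i(\nu|\xi|/c-k\cdot\xi)}$ under the density $K/\int K$, so that $|\hat K|\le1$. Moreover $|G|^2$ is a weighted mean of $p^2$ and $(p+\beta)^2$, and:

$$
G_*:=\sup_{\nu>0}|G(\nu)|=\max(|p|,|p+\beta|).
$$

This explains the discrepancy with [1]. For the neuron (3), with $J\ge0$ and $p>0$, the left side of (6) exceeds $p+2$, while the right side has modulus at most $p+1$. The local wave equation replaces $G$ and $\hat K$ by Taylor polynomials, which obey no such bound.

### 4.2 Waves of small amplitude

**Theorem 2.** *Suppose that $0<1/\gamma_0+p<G_*$. For every $d\ge1$ and $c,\mu>0$, there are kernels $K$ for which (1)–(2) has nonconstant periodic plane waves of finite speed. Their amplitude can be taken arbitrarily small, with a kernel depending on it.*

Appendix 1 gives the proof.

For the neuron (3) with $J\ge0$, formula (5) shows that $1/\gamma_0$ takes every value in $(2,\infty)$ as $I_0$ varies. If $W'(1)>2W(1)$, then $p<-1$, and we can choose $I_0$ with $|p|<1/\gamma_0<2|p|$. Theorem 2 then applies for any $g$ and $X$. **The exponent 2 in Theorem 1 is therefore optimal.**

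As an example, take $h_C$ and $h_D$ proportional to $\omega^n$ in the quasi-static learning rule of [1, appendix 7]. Up to a constant factor, $W(r)=r^n/(r^n+D)$. This function has exponent at most $n$, and $W'(1)/W(1)=nD/(1+D)$. For the noiseless neuron (3) with $J\ge0$, waves thus exist for some $D$ and some kernel if and only if $n>2$.

The assumption $J\ge0$ cannot be dropped. If $J<0$, then $\gamma_0\to\alpha^2|J|/3$ as $I_0$ decreases to $|J|$. Theorem 2 gives waves with $W=1$ as soon as $\beta\alpha^2|J|>3$.

### 4.3 Stable waves of finite amplitude

**Theorem 3.** *Consider the neuron (3), with $J=0$, $g=1$ and $X=0$. Let $w>2$, $d\ge1$ and $c>0$. There are a function $W$ of exponent at most $w$ and a kernel $K$ with the following property. For every unit vector $\mathbf e$ and every sufficiently large speed $v$, equation (1) has a periodic plane wave*

$$
\omega_*(\theta,Z)=\omega_0\exp\Omega(\theta-\mathbf e\cdot Z/v),\qquad \max\omega_*>2\min\omega_*.
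$$

*This wave is Lyapunov stable in the uniform norm. For each $\varepsilon>0$, any Borel initial history uniformly close enough to $\omega_*$ determines a unique continuation, which stays within $\varepsilon$ of $\omega_*$ at all positions and all later times.*

The perturbations need not be periodic, planar or localized. Appendix 2 constructs the wave from alternating monotone fronts and traps nearby solutions between its translates.

## 5 General firing functions

We now ask how steep $F$ must be for oscillations to occur. Take $W(r)=r^w$, $J\ge0$ and $\sigma=0$. A solution is *periodic* if it has a time period common to all positions.

Let $\gamma^*(w)$ be the infimum of the $\gamma$ for which some network, with $F$ of exponent at most $\gamma$, has a bounded periodic solution that is not static. For $0\le w\le1$, let $b_w$ be the nonnegative root of $b^2=(1-w)(1+b)$.

**Theorem 4.** *The threshold $\gamma^*(w)$ satisfies the following bounds.*

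| Plasticity | Lower bound | Upper bound |
|---|---|---|
| $0\le w\le1$ | $(1+b_w)/(1+2b_w)$ | $1$ |
| $1<w<2$ | $1/w$ | $\min\big(1,\,1/(2w-2)\big)$ |
| $w\ge2$ | $1/(2w-2)$ | $1/(2w-2)$ |

*In particular, $\gamma^*(1)=1$ and $(\sqrt5-1)/2\le\gamma^*(0)\le1$. For $w\le1/2$, the lower bound holds for every $\sigma\ge0$.*

The upper bounds follow from Theorem 2 with $F(x)=x^\gamma$ and $J=0$. For $w\le3/2$, take $\gamma$ slightly above 1 and $\beta\gamma>1$. For $w>3/2$, take $\gamma$ slightly above $1/(2w-2)$.

The lower bound for $w\ge2$ is Theorem 1. The others are proved in appendix 3. They improve on Theorem 1 by using a conservation law of (2): the background field has mean one under every weight that depends only on $q$.

## 6 Conclusion

For the noiseless neuron of [1] under a static nonnegative current, the background field sustains no wave unless the plasticity exponent exceeds 2, and this threshold is exact. With fixed synapses, periodic waves can be recovered by a steeper firing function or by a negative current.

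Three questions remain open. We have not determined $\gamma^*(w)$ for $0\le w<1$ or $1<w<2$. Stability is proved only for $X=0$. With noise, we do not know whether the neuron (3) can oscillate when $1<w\le2$. Inhibitory populations, independent connectivity dynamics and the corrections of [1, section 8.4] lie outside the equations studied here.

## Appendix 1. Proof of Theorem 2

### 1.1 Equation for the profile

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We seek $\omega=\omega_0e^{u(\phi)}$, with $\phi=\nu\theta-k\cdot Z$ and $u\in C(\mathbb T)$. The linear equation $\nu\,dq/d\phi=\mu(1-\omega q)$ has a unique periodic solution, so $\psi=\omega q$ is a smooth function of $u$.

Let $P$ be the density of the phase lag $\nu|\xi|/c-k\cdot\xi$ modulo $2\pi$, under $K/\int K$. With $\bar W(r)=rW(1/r)/W(1)$, equation (1) becomes $\mathcal E(u,P)=0$, where:

$$
\mathcal E(u,P)=\frac{F^{-1}(\omega_0e^{u})-J}{I_0}-\int_{\mathbb T}P(x)\,\bar W\big(e^{u(\phi-x)-u(\phi)}\big)\big(1-\beta+\beta\psi(\phi-x)\big)dx.
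$$

This map is $C^1$ in $u$ near 0 and affine in $P\in L^1(\mathbb T)$. It vanishes at $u=0$ whenever $\int P=1$. Set $a=1/\gamma_0+p$. The derivative $\mathcal L=D_u\mathcal E(0,P)$ multiplies $e^{in\phi}$ by:

$$
\Delta_n=a-G(n\nu)\int_{\mathbb T} P(x)e^{-inx}dx.
$$

### 1.2 Choice of the kernel

Since $0<a<G_*$, we can fix $\nu>0$ with $|G(\nu)|^2>aG_*$. Then $\zeta_0=a/G(\nu)$ has modulus less than 1. For $|\zeta|<1$, consider the Poisson kernel:

$$
P_\zeta(x)=\frac1{2\pi}\Big(1+2\operatorname{Re}\sum_{n\ge1}\zeta^ne^{inx}\Big)>0.
$$

For $P=P_{\zeta_0}$ we have $\Delta_0=1/\gamma_0$ and $\Delta_{\pm1}=0$. The other multipliers are nonzero, because for $n\ge2$:

$$
|G(n\nu)\zeta_0^n|\le G_*a^2/|G(\nu)|^2<a.
$$

Choose a smooth function $\chi\ge0$, compactly supported in $(0,\infty)$, with $\sum_j\chi(x+2\pi j)=1$. Let $K_\zeta$ be the radial kernel of the required mass under which $\nu|\xi|/c$ has density $\chi P_\zeta$.

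For $|k|<\nu/c$, its phase density $P_{\zeta,k}$ is the periodization of an average of dilates of $\chi P_\zeta$. It is therefore a $C^1$ function of $(\zeta,k)$ with values in $L^1(\mathbb T)$, and $P_{\zeta,0}=P_\zeta$.

### 1.3 Bifurcation

Let $C_0\subset C(\mathbb T)$ consist of the functions without first harmonic. For $f\in C_0$, define:

$$
\mathcal F(\varepsilon,k;f,\zeta)=\varepsilon^{-1}\mathcal E\big(\varepsilon(\cos+f),P_{\zeta,k}\big).
$$

Since $\mathcal E(0,P_{\zeta,k})=0$, this map and its derivatives in $(f,\zeta)$ extend continuously to $\varepsilon=0$. It vanishes at $(0,0;0,\zeta_0)$, where its derivative is:

$$
(\delta f,\delta\zeta)\mapsto\mathcal L\,\delta f-\operatorname{Re}\big(G(\nu)\,\delta\zeta\,e^{i\phi}\big).
$$

On $C_0$, the operator $\mathcal L$ is injective and differs from $a\,\mathrm{Id}$ by a compact operator. It is thus invertible there. The second term maps $\mathbb C$ bijectively onto the first harmonics.

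The implicit function theorem gives a zero $(f,\zeta)$ for all small $\varepsilon$ and $k$. Taking both nonzero yields a nonconstant wave of speed $\nu/|k|$. ∎

## Appendix 2. Proof of Theorem 3

### 2.1 Reduction to an order-reversing map

Fix $s\in(1,2)$ with $s\le w-1$. Write $[x]=\max(-1,\min(1,x))$, and choose:

$$
W(r)=r\exp\big(s[\log r]\big).
$$

This function has exponent at most $1+s\le w$. Let $\int K=I_0$, $\omega_0=F(I_0)$ and $\omega=\omega_0e^u$.

Every current in (1) lies between $I_0e^{-s}$ and $I_0e^s$. Define $h(u)=\log(F^{-1}(\omega_0e^u)/I_0)$ on the interval $[u_-,u_+]$ determined by $h(u_\pm)=\pm s$. By (5), we can fix $I_0$ so large that $2<h'<2s$ on this interval. It follows that $1<u_+-u_-<2$.

For a bounded random variable $Y$, let $N(Y)$ be the root $u\in[u_-,u_+]$ of:

$$
h(u)=\log\mathbb E\exp\big(s[u-Y]\big).\tag{7}
$$

The root exists and is unique, since the right side lies in $[-s,s]$ and is $s$-Lipschitz in $u$, while $h'>2$. Equation (1) now reads:

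$$
u(\theta,Z)=N\big(u(\theta-|\xi|/c,\,Z-\xi)\big),\tag{8}
$$

where $\xi$ has density $K/I_0$. Two properties follow directly from (7).

**(a)** The map $N$ reverses order and is continuous under bounded almost sure convergence. It is Lipschitz in the uniform norm, with constant $\Lambda=s/(2-s)>1$.

**(b)** We have $N(Y)=u_+$ if and only if $Y\le u_+-1$ almost surely. Likewise, $N(Y)=u_-$ if and only if $Y\ge u_-+1$ almost surely.

Set $\epsilon=(u_+-u_--1)/2$, $\eta=\epsilon/(2+2\Lambda)$ and $B=[u_-+\epsilon,\,u_+-\epsilon]$. We need one more property.

**(c)** Let $y$ be a constant with $N(y)\in B$. Then $[y-\eta,y+\eta]\subset B$. If $Y$ and $Y+\eta$ both take values in this interval, then $N(Y)-N(Y+\eta)\ge\eta$.

Indeed, (b) gives $u_-+2\epsilon<y<u_+-2\epsilon$, which proves the inclusion. Since $|h|\le s-2\epsilon$ on $B$, equation (7) gives $|N(y)-y|<1-\epsilon$. By (a), the cutoff $[\,\cdot\,]$ is then inactive in (7) for both $Y$ and $Y+\eta$. Their roots $u\ge\tilde u$ therefore satisfy:

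$$
\big(h(u)-su\big)-\big(h(\tilde u)-s\tilde u\big)=s\eta.
$$

As $h'-s<s$, we obtain $u-\tilde u\ge\eta$.

### 2.2 Fronts of bounded width

Let $\tau$ be a random delay that has a density and whose support is an interval $[\tau_-,\tau_+]\subset[L,L+1]$. Define $(QU)(t)=N(U(t-\tau))$.

A *front* is a monotone function that equals $u_-$ on one half-line and $u_+$ on the opposite one. It *lies in* an interval if it takes only these two values, one on each side, outside that interval. The map $Q$ sends fronts to fronts of the opposite direction. If $U$ lies in $[t_1,t_2]$, then $QU$ lies in $[t_1+L,\,t_2+L+1]$.

Call a front *steep* if $|U(t+1)-U(t)|\ge\eta$ whenever both values belong to $B$.

**Lemma 2.** *If $U$ is steep, then $QU$ is steep and lies in an interval of length $C=2+2/\eta$.*

*Proof.* Let $U$ be nondecreasing, the other case being symmetric. Suppose that $QU(t)$ and $QU(t+1)$ belong to $B$. With $y=U(t-L)$, we have:

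$$
Y_0:=U(t-\tau)\le y\le Y_1:=U(t+1-\tau).
$$

Thus $N(y)\in B$. Set $\tilde Y_0=\max(Y_0,y-\eta)$ and $\tilde Y_1=\min(Y_1,y+\eta)$.

We have $\tilde Y_1\ge\tilde Y_0+\eta$. This is immediate when either truncation acts. Otherwise both values lie in $B$, and it follows from steepness. By (a) and (c):

$$
QU(t)-QU(t+1)\ge N(\tilde Y_0)-N(\tilde Y_0+\eta)\ge\eta.
$$

Next, steepness confines the set $\{U\in B\}$ to an interval of length $1+2/\eta$. On its left $U\le u_+-1$, and on its right $U\ge u_-+1$. Property (b) gives the second assertion. ∎

The constant $C$ depends neither on $L$ nor on the law of $\tau$.

### 2.3 An invariant front

Let $H$ be the step from $u_-$ to $u_+$ at 0. It is steep, so $Q^{2n}H$ lies in some interval $[x_n,x_n+C]$ for each $n\ge1$.

The map $Q^2$ preserves order and commutes with translations. Comparing $Q^{2n}H$ with the steps at $x_n$ and $x_n+C$ gives $|x_{n+j}-x_n-x_j|\le2C$. By the subadditive lemma, there is a number $\Theta$ with $|x_n-2n\Theta|\le2C$ for all $n$. Necessarily $\Theta\in[L,L+1]$.

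Define $\mathcal SU=(Q^2U)(\cdot+2\Theta)$. All the fronts $\mathcal S^nH$ lie in $[-3C,3C]$, and so does $\underline U=\liminf_n\mathcal S^nH$. We have:

$$
\mathcal S\Big(\inf_{n\ge j}\mathcal S^nH\Big)\le\inf_{n\ge j+1}\mathcal S^nH.
$$

Letting $j\to\infty$ gives $\mathcal S\underline U\le\underline U$. The sequence $\mathcal S^n\underline U$ is thus nonincreasing. By comparison with the step at $3C$, its terms lie in $[-6C,6C]$. Its limit $U$ is a front with $\mathcal SU=U$. It is continuous, because $\tau$ has a density.

For $n\in\mathbb Z$, set $U_{2n}=U(\cdot-2n\Theta)$ and $U_{2n+1}=QU_{2n}$. Then $U_{n+1}=QU_n$, and $U_n$ lies within $D=6C+1$ of $n\Theta$.

Each $U_n$ is strictly monotone where $u_-<U_n<u_+$. To see this, suppose that $U_{n+1}$ equals a constant $u\in(u_-,u_+)$ on $[t_1,t_2]$, with $t_1<t_2$. By (7), monotonicity and continuity, $[u-U_n]$ is constant on $[t_1-\tau_+,\,t_2-\tau_-]$. Its value is $h(u)/s\in(-1,1)$. Thus $U_n$ is constant on this longer interval, and by (b) its value belongs to $(u_-,u_+)$. Repeating the argument gives arbitrarily long intervals of this kind, which contradicts the bound $D$.

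### 2.4 The periodic wave

Fix $L=2D+4$ and $\varrho=c(L+1/4)$. Choose a smooth radial kernel of mass $I_0$ that is positive exactly on the shell $\varrho<|\xi|<\varrho+c/2$. For $v\ge4\varrho+2c$, set:

$$
\tau=|\xi|/c-\mathbf e\cdot\xi/v.
$$

This delay has a density and takes values in $[L,L+1]$. Along each radial segment of the closed shell, its values form an interval containing $L+1/2$. Its support is therefore an interval, and the preceding construction applies.

Define $\Omega=U_n$ on $[(n-1)\Theta+D,\,(n+1)\Theta-D]$. Consecutive fronts have opposite directions, so these definitions agree on overlaps. The function $\Omega$ is continuous, has period $2\Theta$, and takes both values $u_\pm$.

Given $t$, choose $n$ with $|t-(n+1)\Theta|\le\Theta/2$. Since $\Theta/2+2\le\Theta-D$, we have for $|\delta|\le1$:

$$
\Omega(t+\delta-\tau)=U_n(t+\delta-\tau),\qquad \Omega(t+\delta)=U_{n+1}(t+\delta).\tag{9}
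$$

Hence $Q\Omega=\Omega$, and $\Omega(\theta-\mathbf e\cdot Z/v)$ solves (8). Its maximal and minimal frequencies have ratio $\exp(u_+-u_-)>2$.

### 2.5 Stability

The delays in (8) lie in $[L,L+1]$. A bounded Borel history on $[-L-1,0)\times\mathbb R^d$ thus determines a unique continuation, by steps of length $L$.

Fix $\delta\in(0,1]$ and write $t=\theta-\mathbf e\cdot Z/v$. We say that $u$ is *trapped* at $(\theta,Z)$ if $u(\theta,Z)\in\Omega([t-\delta,t+\delta])$. By (9) and (a), $u$ is trapped at a point whenever it is trapped at all the source points in (8).

We claim that there is $\epsilon_1>0$ such that, for all $n$ and $t$:

$$
|Y-U_n(t-\tau)|\le\epsilon_1\quad\Longrightarrow\quad N(Y)\text{ lies between }U_{n+1}(t-\delta)\text{ and }U_{n+1}(t+\delta).
$$

By periodicity, only two values of $n$ matter. Suppose that $U_{n+1}$ decreases strictly from $u_+$ to $u_-$ on $[t_1,t_2]$. We prove $N(Y)\le U_{n+1}(t-\delta)$; the other inequality and the other direction are symmetric.

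- For $t\le t_1+\delta$, the right side is $u_+$.
- For $t_1+\delta\le t\le t_2+\delta/2$, the difference $U_{n+1}(t-\delta)-U_{n+1}(t)$ has a positive minimum. The Lipschitz bound in (a) gives the inequality for small $\epsilon_1$.
- For $t\ge t_2+\delta/2$, property (b) gives $U_n(t_2-\tau_+)\ge u_-+1$. Strict monotonicity then yields $U_n(t_2+\delta/2-\tau_+)>u_-+1$. For small $\epsilon_1$ we have $Y\ge u_-+1$, so that $N(Y)=u_-$.

Now take a history within $\epsilon_1/\Lambda^2$ of the wave. By (a), the solution stays within $\epsilon_1$ of the wave until time $2L$. By the claim and (9), it is trapped on $[0,2L)\times\mathbb R^d$. This time interval is longer than the maximal delay, so the solution remains trapped forever. Since $\delta$ is arbitrary and $\Omega$ is uniformly continuous, stability follows. ∎

## Appendix 3. Lower bounds in Theorem 4

### 3.1 Means of the background field

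Brackets denote averages over a period. For a positive function $f$ and $r\ne0$, write $\|f\|_r=\langle f^r\rangle^{1/r}$. These means increase with $r$, strictly unless $f$ is constant.

For $r,r_i>0$ and $e_i\ge0$ with $\sum e_i/r_i\le1/r$, Hölder's inequality gives:

$$
\Big\|\prod f_i^{e_i}\Big\|_r\le\prod\|f_i\|_{r_i}^{e_i},\qquad \Big\|\prod f_i^{e_i}\Big\|_{-r}\ge\prod\|f_i\|_{-r_i}^{e_i}.
$$

By Lemma 1, $q$ and $\psi$ are positive. For any continuous function $\Gamma$, the product $\Gamma(q)\dot q$ has mean zero. Equation (2) then gives:

$$
\langle\Gamma(q)\psi\rangle=\langle\Gamma(q)\rangle.\tag{10}
$$

Take $\sigma=0$, so that $\omega=\psi/q$. For $r\ge1$ or $r<0$, multiply $\psi^r\ge1+r(\psi-1)$ by $q^{-r}$ and use (10). We obtain $\langle q^{-r}\rangle\le\langle\omega^r\rangle$, that is:

$$
\|q\|_{-a}\ge1/\|\omega\|_a\quad(a\ge1),\qquad \|q\|_b\le1/\|\omega\|_{-b}\quad(b>0).\tag{11}
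$$

### 3.2 Estimate at one position

Let $p=1-w$. We use two choices of parameters.

- **Case A.** For $p\ge0$, take $b>0$ with $p\le b^2/(1+b)$, and set $a=1+b$ and $\kappa=b/a$.
- **Case B.** For $-1<p<0$, set $a=1$ and $\kappa=-p$.

Define:

$$
\mathcal A(f)=\frac{\|f\|_1}{\|f\|_{-\kappa}},\qquad R=\frac{\|\omega\|_a}{\|\omega\|_{-a\kappa}}.
$$

**Lemma 3.** *For $\sigma=0$, both $\mathcal A(\omega^p)$ and $\mathcal A(\omega^p\psi)$ are at most $R^a$.*

*Proof in case A.* Set $t=b/(1+2b)$ and $r=a^2/(1+2b)$. Since $at=b(1-t)$ and $\psi=\omega q$, we have:

$$
\psi^r=(\omega^a)^t(\psi q^b)^{1-t}.
$$

Hölder's inequality, (10) and (11) give $\langle\psi^r\rangle\le(\|\omega\|_a\|q\|_b)^{at}\le R^{at}$. Note that $at/r=\kappa$. With $1/r'=1/a+1/b$, we thus have:

$$
\|\psi\|_r\le R^\kappa,\qquad \|\psi\|_{-r'}\ge\|\omega\|_{-b}\|q\|_{-a}\ge R^{-1}.\tag{12}
$$

The condition on $b$ implies:

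$$
\frac pa+\frac1r\le1,\qquad \frac pb+\frac1{r'}\le\frac1\kappa,\qquad p+\kappa+1\le a.
$$

A second use of Hölder's inequality yields:

$$
\mathcal A(\omega^p\psi)\le\frac{\|\omega\|_a^p\,\|\psi\|_r}{\|\omega\|_{-b}^p\,\|\psi\|_{-r'}}\le R^{p+\kappa+1}\le R^a.
$$

The same estimate with $\psi$ replaced by 1 gives $\mathcal A(\omega^p)\le R^p\le R^a$.

*Proof in case B.* We have $\omega^p\psi=q^\kappa\psi^{1-\kappa}=\omega^{1-\kappa}q$. Apply concavity and (10) to the first form, and Hölder's inequality to the second. With (11), this gives:

$$
\|\omega^p\psi\|_1\le\langle q^\kappa\rangle\le\|\omega\|_{-\kappa}^{-\kappa},\qquad \|\omega^p\psi\|_{-\kappa}\ge\frac{\|\omega\|_{-\kappa}^{1-\kappa}}{\|\omega\|_1}.
$$

The quotient of these bounds is $R$. Finally, $\mathcal A(\omega^p)=(\|\omega\|_{\kappa^2}/\|\omega\|_{-\kappa})^\kappa\le R$. ∎

### 3.3 Estimate for the network

Suppose that $a':=p+1/\gamma>a$. Let $\bar R=\sup_ZR(Z)$, which is finite for a bounded solution. At each position, define:

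$$
y=\omega^pI=\int T(Z,dZ_1)\big(g\,\omega_1^p+X\omega_1^p\psi_1\big).
$$

If $y$ vanishes, then $\omega$ is constant at that position. Otherwise $y$ is positive at all times. The mean $\|\cdot\|_1$ is additive, the mean $\|\cdot\|_{-\kappa}$ is superadditive, and both are invariant under delays. Lemma 3 therefore gives $\mathcal A(y)\le\bar R^a$.

Now write $y=\omega^{a'}\lambda$, where $\lambda=I/\omega^{1/\gamma}$. By (4), $\omega(\theta)>\omega(\theta')$ implies $\lambda(\theta)\ge\lambda(\theta')$. Apply Chebyshev's integral inequality to the pair $\omega^{a'},\lambda$, and then to their powers of exponent $-\kappa$. This yields:

$$
\mathcal A(y)\ge\mathcal A(\omega^{a'})\,\mathcal A(\lambda)\ge\left(\frac{\|\omega\|_{a'}}{\|\omega\|_{-a'\kappa}}\right)^{a'}\ge R(Z)^{a'}.
$$

Thus $\bar R^{a'}\le\bar R^a$. Hence $\bar R=1$, and the solution is static.

In case B, the condition $a'>a$ is $\gamma<1/w$. In case A, the inequality $\gamma<(1+b_w)/(1+2b_w)$ is equivalent to $p+1/\gamma>1+b_w$. Any $b$ slightly above $b_w$ then meets both requirements.

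### 3.4 Including the noise

Let $\sigma>0$ and $w\le1/2$, so that $b\ge1$. Set $x=q/\psi$. Identity (10) still holds, and the proof of (12) applies with $1/x$ in place of $\omega$. To recover (12) itself, it is enough to show that:

$$
\langle\Gamma(x)\rangle\le\langle\Gamma(1/\omega)\rangle
$$

for the two convex functions $\Gamma(x)=x^{-a}$ and $\Gamma(x)=x^b$.

Equation (2) gives $1/\omega=x+(\sigma^2/2)\,\dot\psi/\psi$. By convexity, the inequality follows if $\langle\Gamma'(x)\dot\psi/\psi\rangle\ge0$. We have $\dot\psi/\psi=\dot q/q-\dot x/x$, and both $\Gamma'(x)\dot x/x$ and $\Gamma'(q)\dot q/q$ have mean zero. Consequently:

$$
\Big\langle\Gamma'(x)\frac{\dot\psi}{\psi}\Big\rangle=\mu\Big\langle\big(\Gamma'(q/\psi)-\Gamma'(q)\big)\frac{1-\psi}{q}\Big\rangle\ge0,
$$

since the two factors have the same sign. The rest of case A and of the network estimate is unchanged. ∎
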